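\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\proofstep}[1]{\par\smallskip\noindent\textit{#1.}\enspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\td}{\,\mathrm{d}}
\newcommand{\JW}{J_{\mathrm W}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bom}{\boldsymbol{\omega}}

\title{Spinning slip-driven microswimmers with vanishing power loss\\ at fixed volume and surface area}
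\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least viscous power with which a rigid microswimmer, driven by a steady tangential slip in an unbounded Stokes fluid, can advance at unit speed when its shape is free and it may rotate. We prove that the infimum is zero for every volume and every reduced volume $\nu<1$, even among smooth bodies of spherical topology. Every smooth body of revolution of spherical topology is a limit, in Hausdorff distance, volume and surface area, of rapidly spinning swimmers whose power loss tends to zero. At a smooth body that is not a body of revolution, the least power is instead positive and lower semicontinuous. For a fixed spin rate $\omega$, with no constraint on the area, we find the exact threshold: swimmers confined to a hull of revolution $H$ and spinning about its axis can carry a volume $V$ with vanishing power loss if and only if $V\le\int_H\big(1-(1+\omega^2r^2)^{-1/2}\big)\td V$, where $r$ is the distance to the axis. Only the dissipation in the fluid is counted.
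\end{abstract}

\noindent\textbf{Key words.} Low-Re locomotion, shape optimization, slip velocity, screw motion, lower semicontinuity

\smallskip
\noindent\textbf{AMS subject classifications.} 49Q10, 76D07, 76Z10

\section{Introduction}

Ciliated cells and phoretic particles are commonly modeled as rigid bodies that set the fluid in motion through a tangential slip on their surface \cite{lighthill,blake}. The power dissipated in the fluid is a cost that such a swimmer pays whatever mechanism produces the slip. For a sphere of radius $a$ moving at speed $U$ in a fluid of viscosity $\mu$, it is at least $12\pi\mu aU^2$. A basic design question is how much of this cost can be removed by a better shape.

For a fixed shape the answer is known. Nasouri, Vilfan and Golestanian \cite{nasouri} expressed the least power through the no-slip and perfect-slip resistance tensors. When only the volume is fixed, the power can be made arbitrarily small by stretching a spheroid, as shown by Leshansky, Kenneth, Gat and Avron \cite{leshansky}, but the length and the area then diverge. Liu, Zhu, Guo, Bonnet and Veerapaneni \cite{liu} therefore optimized the shape and the slip together at a prescribed reduced volume, which ties the area to the volume. They worked with axisymmetric bodies in pure translation and computed elongated, pointed shapes whose efficiency reaches $5.8$ at reduced volume $0.6$.

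More recently, Bonnet, Das, Veerapaneni and Zhu \cite{bonnet,das} posed the slip optimization problem for arbitrary three-dimensional bodies. These move along helices, and the quantity held fixed is the speed along the helix axis. Their computations show that rotation can lower the power for some fixed shapes and prescribed directions. For an axisymmetric swimmer moving along its axis, rotation is wasteful \cite{stone}. This suggests that little is lost by leaving rotation out of the shape optimization, at least near bodies of revolution.

We show here that the opposite is true. Once the axisymmetry of the competitors is dropped and rotation is allowed, the least power at given volume and area is zero, unless these are the volume and area of a sphere (Corollary~\ref{cor:zero}). No elongation is needed. Any body of revolution of spherical topology, the sphere included, can be made to swim almost without loss by arbitrarily small changes of its outline, volume and area. Near any other body, such changes gain nothing in the limit (Theorem~\ref{thm:main}). The necessary spin rate diverges, and we also determine what a finite rate achieves: Theorem~\ref{thm:threshold} gives the exact volume that can be carried with vanishing loss inside a hull of revolution when the area is unconstrained. To our knowledge these results are new.

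The swimmers work like a drill. Seen from a body in screw motion, a fluid at rest streams by along helices. If the outer surface is made of these helices, it does not disturb the fluid. Such a surface fails to close up by one pitch, which leaves a narrow slot at the front and another at the rear. The fluid enters the first slot at the high speed set by the spin, so it fits into ducts of very small volume that lead to the second. A thin duct with slipping walls can turn the flow at little cost, provided the speed is unchanged. Conversely, a change of speed along a streamline requires strain, and this gives the matching lower bounds.

Several ingredients come from other subjects. The flow in our ducts has the kinematics of a thin viscous thread \cite{ribe}, with a Jacobian correction in the spirit of \cite{moser}. The area is kept small by a dissection of Hadwiger--Glur type \cite{hadwiger}. The lower bounds use a renormalization in the sense of DiPerna and Lions \cite{diperna}; it replaces the uniform regularity assumptions under which slip conditions are usually passed to the limit \cite{bfn}. Thin structures also arise in the drag minimization of translating obstacles with Navier slip \cite{bcgn}, and bodies of zero resistance are known in Newton's particle model \cite{plakhov}.

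Section~\ref{sec:forward} sets up the flow problem. Section~\ref{sec:opt} states the main results and proves the lower bounds, and Section~\ref{sec:constr} constructs the swimmers. Some consequences and limitations are discussed in Sections~\ref{sec:disc} and~\ref{sec:concl}. Two auxiliary lemmas are proved in Appendix~\ref{app}.

\section{Forward problem formulation}\label{sec:forward}

\subsection{Geometry and notation}

A \emph{body} is the closure $K$ of a bounded connected open subset of $\R^3$, with $C^\infty$ boundary $\Gamma$ and connected exterior $\Omega=\R^3\setminus K$. It has \emph{spherical topology} if it is diffeomorphic to a closed ball. It is a \emph{body of revolution} if it is invariant under all rotations about some line. We write $\bn$ for the unit normal, $|K|$ for the volume, $A(K)$ for the area of $\Gamma$, and
\[
 \nu(K)=6\sqrt\pi\,|K|/A(K)^{3/2}\le 1
\]
for the reduced volume. The notation $K_n\to K$ means that the Hausdorff distance between $K_n$ and $K$ and the volume of their symmetric difference both tend to zero.

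With $(r,\phi,z)$ the cylindrical coordinates, we put $\rho=r^2/2$, so that $\mathrm dV=\mathrm d\rho\td\phi\td z$. Let $\mathcal R$ be the space of rigid velocity fields $\bxi=\bU+\bom\times\bx$, with $\|\bxi\|^2=|\bU|^2+|\bom|^2$. As in \cite{bonnet,das}, the net speed of $\bxi$ is its speed along the screw axis:
\begin{equation}\label{eq:W}
 W(\bxi)=\min_{\bx\in\R^3}|\bxi(\bx)|=
 \begin{cases}|\bU\cdot\bom|/|\bom|,&\bom\neq0,\\ |\bU|,&\bom=0.\end{cases}
\end{equation}
Being an infimum of continuous functions, $W$ is upper semicontinuous. The screw motion of unit speed and spin rate $\omega$ about the $z$-axis is $\bxi_\omega=\be_z+\omega\,\be_z\times\bx$.

\subsection{PDE of forward problem}

Given a tangential slip velocity $\bu^{\mathrm S}\in H^{1/2}(\Gamma)$, the flow $\bu$ and the rigid velocity $\bxi\in\mathcal R$ of the body solve
\begin{equation}\label{eq:stokes}
 -\mu\nabla^2\bu+\nabla p=0,\quad \nabla\cdot\bu=0\quad\text{in }\Omega,\qquad
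 \bu=\bxi+\bu^{\mathrm S}\quad\text{on }\Gamma,
\end{equation}
with $\bu$ vanishing at infinity and with zero net force and torque on $\Gamma$. Let $\bD[\bu]$ be the symmetric part of $\nabla\bu$, and set
\[
 \mathcal V=\{\bv\in L^6(\Omega):\nabla\bv\in L^2(\Omega),\ \nabla\cdot\bv=0\},\qquad
 a(\bu,\bv)=\int_\Omega2\mu\,\bD[\bu]:\bD[\bv]\td V .
\]
Let $\mathcal V_{\mathcal R}\subset\mathcal V$ consist of the fields whose trace on $\Gamma$ is rigid. A \emph{swimmer} is a triple $(K,\bu,\bxi)$, with $\bu\in\mathcal V$ and $\bxi\in\mathcal R$, that satisfies the weak form of this problem for some slip:
\begin{equation}\label{eq:weak}
 (\bu-\bxi)\cdot\bn=0\quad\text{on }\Gamma,\qquad a(\bu,\bv)=0\quad\text{for all }\bv\in\mathcal V_{\mathcal R}.
\end{equation}
Its power loss is $\JW=a(\bu,\bu)$. By Korn's inequality in exterior domains \cite{kondratiev},
\begin{equation}\label{eq:korn}
 \|\bv\|_{L^6(\Omega)}+\|\nabla\bv\|_{L^2(\Omega)}\le C_K\|\bD[\bv]\|_{L^2(\Omega)}\qquad(\bv\in\mathcal V),
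\end{equation}
so $\mathcal V$ is a Hilbert space for $a$. We use \eqref{eq:korn} only on fixed domains.

A \emph{trial flow} for $(K,\bxi)$ is a divergence-free field $\bw\in H^1_{\rm loc}(\overline\Omega)$ that is tangent to $\Gamma$ and equals $\bxi$ outside a bounded set. It describes fluid streaming past the body held fixed, and it need not satisfy any balance of forces. A trial flow with small dissipation yields a swimmer with almost the same rigid velocity.

\begin{lemma}\label{lem:trial}
Let $K\subset\{|\bx|\le R\}$ be a body with $|K|\ge V_0>0$, and let $\bw$ be a trial flow for $(K,\bxi)$. There is a swimmer $(K,\bu,\bxi')$ with
\[
 \JW\le a(\bw,\bw),\qquad \mu\|\bxi'-\bxi\|^2\le C(R,V_0)\,a(\bw,\bw).
\]
\end{lemma}

\begin{proof}
Let $\bv$ be the $a$-orthogonal projection of $\bxi-\bw\in\mathcal V$ onto $\mathcal V_{\mathcal R}$, and let $\bxi''\in\mathcal R$ be its trace. Then $\bu=\bxi-\bw-\bv$ and $\bxi'=\bxi-\bxi''$ satisfy \eqref{eq:weak}, and $a(\bu,\bu)+a(\bv,\bv)=a(\bw,\bw)$. Extended by $\bxi''$ inside $K$, the field $\bv$ is divergence-free in $\R^3$, so $\mu\|\nabla\bv\|_{L^2(\R^3)}^2=a(\bv,\bv)$. With the Sobolev inequality in $\R^3$, this bounds $\|\nabla\bxi''\|_{L^2(K)}$ and $\|\bxi''\|_{L^6(K)}$. The first bound controls the angular velocity of $\bxi''$, and the second controls its value at some point of $K$.
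\end{proof}

The next lemma expresses the fact that only strain can change the speed along a streamline. Let $\bT(\bw)=\bw/\max(1,|\bw|)$ be the projection onto the unit ball, which is $1$-Lipschitz.

\begin{lemma}\label{lem:speed}
For any swimmer $(K,\bu,\bxi)$, the distributional divergence in $\R^3$ of $1_\Omega\bT(\bxi-\bu)$ is a function, and
\begin{equation}\label{eq:speed}
 \big|\nabla\cdot\big(1_\Omega\bT(\bxi-\bu)\big)\big|\le1_\Omega\,|\bD[\bu]|.
\end{equation}
Moreover $\nabla\cdot\bT(\bxi)=0$ in $\R^3$.
\end{lemma}

\begin{proof}
Put $\bw=\bxi-\bu$. Since $\nabla\cdot\bw=0$ and $\bw\cdot\nabla|\bw|=\bw\cdot\bD[\bw]\bw/|\bw|$, the chain rule gives
\[
 \nabla\cdot\bT(\bw)=-1_{\{|\bw|>1\}}\frac{\bw\cdot\bD[\bw]\bw}{|\bw|^3}\qquad\text{in }\Omega .
\]
Here $\bD[\bw]=-\bD[\bu]$. The trace of $\bT(\bw)$ is tangential, so the extension by zero creates no surface term. The same formula with $\bw=\bxi$ proves the last claim.
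\end{proof}

\section{Optimization problems and main results}\label{sec:opt}

\subsection{Optimization problems}

The least power of a given body at unit net speed is the shape functional of \cite{bonnet},
\begin{equation}\label{eq:P}
 P(K)=\inf\{\JW:(K,\bu,\bxi)\text{ is a swimmer and }W(\bxi)=1\}.
\end{equation}
It is multiplied by $s$ when $K$ is dilated by $s$. Our first result determines how far $P$ can be lowered by arbitrarily small changes of shape.

\begin{theorem}\label{thm:main}
Let $K$ be a body. Then $P(K)>0$, and the following hold.
\begin{enumerate}
\item[(a)] If $K$ is a body of revolution of spherical topology, there are bodies $K_n$ of spherical topology such that
\[
 K_n\to K,\qquad A(K_n)\to A(K),\qquad P(K_n)\to0 .
\]
\item[(b)] If $K$ is not a body of revolution, then $\liminf P(K_n)\ge P(K)$ for every sequence of bodies $K_n\to K$, whatever their topology and area.
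\item[(c)] For every $K$, swimmers $(K_n,\bu_n,\bxi_n)$ with $K_n\to K$, $W(\bxi_n)=1$ and bounded angular velocities satisfy $\liminf\JW\ge P(K)$.
\end{enumerate}
\end{theorem}

Under the constraint used in \cite{liu}, the three-dimensional problem therefore has the following answer.

\begin{corollary}\label{cor:zero}
For all $V>0$ and $0<\nu_0<1$,
\[
 \inf\{P(K):K\text{ has spherical topology},\ |K|=V,\ \nu(K)=\nu_0\}=0 .
\]
The infimum is not attained, and some minimizing sequence converges to a round ball.
\end{corollary}

Next we fix the spin rate, leave the area free, and confine the swimmer to a \emph{hull} $H$, which is a body of revolution about the $z$-axis. Set
\begin{equation}\label{eq:Vstar}
 V^*(H,\omega)=\int_H\Big(1-\frac1{\sqrt{1+\omega^2r^2}}\Big)\td V .
\end{equation}

\begin{theorem}\label{thm:threshold}
Let $H$ be a hull and $\omega\in\R$.
\begin{enumerate}
\item[(a)] Every swimmer $(K,\bu,\bxi_\omega)$ with $K\subset H$ satisfies $\JW\ge c_H\,\mu\,\big(|K|-V^*(H,\omega)\big)_+^2$, where $c_H>0$ depends only on $H$.
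\item[(b)] Let $V>0$. There are swimmers $(K_n,\bu_n,\bxi_n)$ with
\[
 K_n\subset H,\qquad |K_n|\to V,\qquad \bxi_n\to\bxi_\omega,\qquad \JW\to0
\]
if and only if $V\le V^*(H,\omega)$. In that case the $K_n$ can be chosen of spherical topology.
\end{enumerate}
\end{theorem}

\subsection{Lower bounds}

We begin with a closure property that needs no uniform regularity of the boundaries.

\begin{lemma}\label{lem:closure}
Let $(K_n,\bu_n,\bxi_n)$ be swimmers with bounded power losses $J_n$. If $K_n$ converges to a body $K$ and $\bxi_n\to\bxi$, there is a swimmer $(K,\bu,\bxi)$ with $\JW\le\liminf J_n$.
\end{lemma}

\begin{proof}
For small $s>0$, the set $\Omega^s=\{\operatorname{dist}(\cdot,K)>s\}$ is a smooth exterior domain, and it lies in $\Omega_n=\R^3\setminus K_n$ for large $n$. Take a subsequence realizing $\liminf J_n$. By \eqref{eq:korn} on each $\Omega^s$, a further subsequence of $\bu_n$ converges weakly in $H^1_{\rm loc}(\Omega)$ and almost everywhere in $\Omega$ to a field $\bu$ with $a(\bu,\bu)\le\liminf J_n$. On a bounded smooth domain, an $H^1_{\rm loc}$ field with square-integrable strain rate belongs to $H^1$. Hence $\bu\in\mathcal V$.

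The second condition in \eqref{eq:weak} passes to the limit for smooth, compactly supported, divergence-free $\bv$ that are rigid near $K$. These fields are dense in $\mathcal V_{\mathcal R}$; see \cite[Section III.5]{galdi}.

It remains to prove the first condition. Since $|\bT|\le1$ and $|K\setminus K_n|\to0$,
\[
 1_{\Omega_n}\bT(\bxi_n-\bu_n)\to1_\Omega\bT(\bxi-\bu)\qquad\text{in }L^1_{\rm loc}(\R^3).
\]
By \eqref{eq:speed}, the divergence of the limit belongs to $L^2(\R^3)$. Its surface part, which has density $\pm\bT(\bxi-\bu)\cdot\bn$ on $\Gamma$, must therefore vanish. Thus $(\bxi-\bu)\cdot\bn=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, except part (a)]
A swimmer with $\JW=0$ has $\bu=0$, so its rigid velocity belongs to the space $\mathcal T\subset\mathcal R$ of fields tangent to $\Gamma$. The flow of such a field preserves $K$ and hence fixes its centroid, which we take as the origin. Every nonzero element of $\mathcal T$ is thus a rotation, with $\bU=0$, about an axis of revolution of $K$.

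Suppose that $P(K)=0$, and take swimmers $(K,\bu_n,\bxi_n)$ with $W(\bxi_n)=1$ and $\JW\to0$. Then $|\bU_n|\ge1$. Subtracting from $\bxi_n$ its orthogonal projection onto $\mathcal T$ preserves \eqref{eq:weak} and $\bU_n$. After dividing by the norm of the result, Lemma~\ref{lem:closure} produces a unit element of $\mathcal T\cap\mathcal T^\perp$, which is absurd. So $P(K)>0$.

For (b) and (c), consider swimmers with $K_n\to K$, $W(\bxi_n)=1$ and power losses converging to a finite limit $J$. If $\|\bxi_n\|\to\infty$ along a subsequence, we divide by $\|\bxi_n\|$, and Lemma~\ref{lem:closure} gives a unit element of $\mathcal T$. In case (b) there is none. In case (c) this element would have $\bom=0$ as well as $\bU=0$. Hence $\bxi_n$ is bounded, and a subsequence converges to some $\bxi$ with $W(\bxi)\ge1$. Lemma~\ref{lem:closure} now yields $P(K)\le J/W(\bxi)^2\le J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a) and of necessity in (b)]
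Let $(K,\bu,\bxi)$ be any swimmer with $K\subset H$, and put $\bq=1_\Omega\bT(\bxi-\bu)-\bT(\bxi)$. Lemma~\ref{lem:speed} gives $|\nabla\cdot\bq|\le1_\Omega|\bD[\bu]|$, and $|\bq|\le|\bu|$ outside $H$. Fix $\psi\in C_c^\infty(\R^3)$ with $\psi=z$ on $H$. Using \eqref{eq:korn} on the exterior of $H$, we find
\[
 \int_H\bq\cdot\be_z\td V=-\int_{\R^3\setminus H}\bq\cdot\nabla\psi\td V-\int_{\R^3}\psi\,\nabla\cdot\bq\td V\ge-C_H\sqrt{\JW/\mu}.
\]
The left-hand side is at most $|H|-|K|-\int_H\bT(\bxi)\cdot\be_z\td V$. Therefore
\begin{equation}\label{eq:volbound}
 |K|\le\int_H\big(1-\bT(\bxi)\cdot\be_z\big)\td V+C_H\sqrt{\JW/\mu}.
\end{equation}
The integral is continuous in $\bxi$ and equals $V^*(H,\omega)$ for $\bxi=\bxi_\omega$. Both claims follow.
\end{proof}

\section{Construction of the swimmers}\label{sec:constr}

\subsection{Ducts and smoothing}

In this subsection $\bxi$ is a screw field about the $z$-axis. We use two kinds of ducts, both located in a bounded region away from the axis.

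The first kind stays close to a streamline of $\bxi$. Let $(t,p)\in\R\times\R^2$ be coordinates with constant Jacobian in which $\bxi=\partial_t$. The duct with cross-sections $m(t)+\lambda(t)B$, where $B\subset\R^2$, carries the field
\begin{equation}\label{eq:nozzle}
 \bw=\lambda^{-2}\Big(\partial_t+\Big[m'+\frac{\lambda'}{\lambda}(p-m)\Big]\cdot\nabla_p\Big).
\end{equation}
This field is divergence-free and tangent to the wall. When $m'$ and $\lambda-1$ are small,
\begin{equation}\label{eq:nozzleest}
 |\bD[\bw]|=|\bD[\bw-\bxi]|\le C\big(\|m'\|_{C^1}+\|\lambda-1\|_{C^2}\big).
\end{equation}

The second kind follows an arbitrary curve. Let $\mathcal G$ be the group generated by the rotations about the $z$-axis and the translations along it. Its elements preserve $\bxi$.

\begin{lemma}\label{lem:duct}
Let $\bc:[0,t_1]\to\R^3$ be a smooth embedded arc, and let $g_t$ be a smooth family of rigid displacements such that
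\begin{equation}\label{eq:frame}
 g_0=\mathrm{id},\qquad g_{t_1}\in\mathcal G,\qquad g_t(\bc(0))=\bc(t),\qquad(\nabla g_t)\,\bc'(0)=\bc'(t),
\end{equation}
and $\partial_tg_t=\bxi\circ g_t$ near $t=0$ and $t=t_1$. Let $B$ be a domain in a plane through $\bc(0)$ transversal to $\bc$, lying within distance $d$ of $\bc(0)$. For small $d$ there is a smooth embedding $X$ of $[0,t_1]\times\overline B$ such that:
\begin{enumerate}
\item[(i)] $|\nabla X|\le C$ and $|X(t,y)-g_t(y)|\le Cd^2$, and $X(t,y)=g_t(y)$ near both ends;
\item[(ii)] $\bw=\partial_tX\circ X^{-1}$ is divergence-free, is tangent to the wall, equals $\bxi$ near both ends, and satisfies $|\bD[\bw]|\le Cd$.
\end{enumerate}
The constant $C$ and the admissible $d$ depend only on upper bounds for $t_1$ and finitely many derivatives of $g_t$, and on lower bounds for the transversality and for $|\bc(t)-\bc(t')|/|t-t'|$.
\end{lemma}

A family $g_t$ as above exists whenever $\bc$ has constant speed and is an integral curve of $\bxi$ near both ends, at equal distances from the axis. Indeed, the last two conditions in \eqref{eq:frame} determine $g_t$ up to a rotation about the tangent, and the angle of this rotation can be interpolated between the values required near the ends.

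Assembling ducts produces solids with edges, cusps and many handles. We call a compact set $K_0$, together with a field $\bw$ on $\Omega_0=\R^3\setminus K_0$, a \emph{design} for $\bxi$ if the following hold.
\begin{enumerate}
\item[(D1)] $\Omega_0$ is connected and satisfies the interior cone condition. The interior of $K_0$ is connected.
\item[(D2)] $\partial\Omega_0$ consists of a finite union $\Sigma$ of compact smooth arcs and of finitely many disjoint smooth open discs of finite area, the \emph{faces}, whose boundaries lie in $\Sigma$. Near each point of a face, $\Omega_0$ is one of the two sides of that face.
\item[(D3)] $\bw-\bxi$ is bounded, has bounded support and belongs to $H^1(\Omega_0)$. The field $\bw$ is divergence-free and tangent to the faces.
\end{enumerate}
In our designs $\Omega_0$ is made of finitely many piecewise smooth Lipschitz domains, glued along flat openings across which $\bw$ is continuous. The cone condition and the $H^1$ property are then automatic, and the smooth walls can be subdivided into discs at will.

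\begin{lemma}\label{lem:smooth}
Let $(K_0,\bw)$ be a design for $\bxi$. Let $L_1,\dots,L_k\subset K_0$ be disjoint bodies of spherical topology, called cores. Assume that each face either lies in the boundary of a core or is disjoint from all cores, and let $A_0$ be the total area of the faces of the second type. For every $\delta>0$ there are a body $K'$ of spherical topology, with $\bigcup L_i\subset K'\subset K_0$, and a trial flow $\bw'$ for $(K',\bxi)$, vanishing on $K_0\setminus K'$, such that
\[
 |K'|\le\sum|L_i|+\delta,\qquad A(K')\le\sum A(L_i)+2A_0+\delta,\qquad a(\bw',\bw')\le a(\bw,\bw)+\delta .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}.

\subsection{Proof of sufficiency in Theorem~\ref{thm:threshold}(b)}

Here $\omega\ne0$ and $\bxi=\bxi_\omega$, whose magnitude is $v(r)=\sqrt{1+\omega^2r^2}$. We turn the helical stream into a vertical one at unchanged speed. It then needs only the fraction $1/v$ of each horizontal section.

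Fix $\delta>0$. Choose a simple polygon in $\{r>0\}$, with horizontal and vertical sides, that generates a solid $H'\subset H$ with $|H\setminus H'|<\delta$. Vertical cuts split $H'$ into rings $\{\rho_1\le\rho\le\rho_2,\ z_1\le z\le z_2\}$ whose top and bottom lie on $\partial H'$. Outside $H'$ we set $\bw=\bxi$, which is tangent to the vertical walls. We pierce each ring as follows, with small parameters $\ell,\sigma$ and a large integer $N$ chosen in this order.

\proofstep{1. Nozzles}
Divide the bottom of the ring into $N^2$ cells with sides $d_1=(\rho_2-\rho_1)/N$ and $d_2=2\pi/N$ in the coordinates $(\rho,\phi)$. For $z_1\le z\le z_1+\ell$, continue each cell by \eqref{eq:nozzle}, with $t=z$, $p=(\rho,\phi-\omega z)$ and $m$ the fixed center of the cell. We take $\lambda=1-\sigma\beta(z)$, where $\beta(z_1)=\beta'(z_1)=0$, $0<\beta\le1$ for $z>z_1$, and $\beta=1$ near $z_1+\ell$. The strain rate is at most $C(\ell)\sigma$, and $\bw=(1-\sigma)^{-2}\bxi$ at the exit.

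\proofstep{2. Bends}
Fix a smooth function $0\le f\le1$ on $[z_1+\ell,z_2-\ell]$, equal to $1$ near the ends and to $0$ on $[z_1+2\ell,z_2-2\ell]$. From the center of each nozzle exit, follow the curve $r=\text{const}$, $\mathrm d\phi/\mathrm dz=\omega f(z)$, at the constant speed $v(r)$. Let $g_t$ carry the frame formed by its unit tangent and $\be_r$. Apply Lemma~\ref{lem:duct} with $B$ the nozzle exit, and multiply the resulting field by $(1-\sigma)^{-2}$. The strain rate is at most $C(\ell)/N$.

To first order, the normal section of this duct is carried rigidly by the frame. Its horizontal section at height $z$ is therefore, up to errors $O(N^{-2})$, the $(\rho,\phi)$-rectangle centered on the curve with sides
\begin{equation}\label{eq:section}
 (1-\sigma)\,d_1\qquad\text{and}\qquad(1-\sigma)\,d_2\,\frac{\sqrt{1+\omega^2r^2f(z)^2}}{v(r)}\le(1-\sigma)\,d_2 .
\end{equation}
At each height the centers form a rotated copy of the original grid. For large $N$ the closed ducts are thus disjoint and avoid the vertical sides of the ring. Reversed nozzles in $z_2-\ell\le z\le z_2$ return the flow to $\bxi$ on cells that tile the top of the ring.

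\proofstep{3. End of proof}
Let $K_0$ be $H'$ with the ducts removed. Each interior horizontal section of a ring is an annulus with disjoint closed discs removed, so the interior of $K_0$ is connected. We have obtained a design, with $a(\bw,\bw)\le C(\ell)(\sigma^2+N^{-2})$. By \eqref{eq:section},
\[
 |K_0|\ge\int_{H'}(1-1/v)\td V-C\ell-C(\ell)/N .
\]
For a suitable choice of the parameters, $a(\bw,\bw)\le\delta$ and $|K_0|\ge V^*(H,\omega)-2\delta$. If $V\le V^*(H,\omega)$, Vitali's covering theorem provides finitely many disjoint closed balls in the interior of $K_0$ whose total volume is within $3\delta$ of $V$. We take them as cores in Lemma~\ref{lem:smooth}, apply Lemma~\ref{lem:trial}, and let $\delta\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}

The preceding design has a very large area. We now let the pitch $h$ of the screw motion tend to zero and gather the fluid into ducts of small total area. Let $K$ be a body of revolution about the $z$-axis, of spherical topology, so that $\Gamma$ is generated by an arc joining two poles. Fix $\delta>0$. Two solids are called \emph{$\delta$-close} if their Hausdorff distance, the volume of their symmetric difference and the difference of their areas are all less than $\delta$. We choose, in this order, a polygon, a small radius $\eta$, a core, a small angle $\ell$, a family of ribbons, a large integer $M$, and finally $h$.

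\proofstep{1. Polygonal profile and axial pin}
Replace the generating arc by a simple polygonal line in the $(\rho,z)$ half-plane, with rational vertices, that meets the axis only at its ends and whose first and last sides are horizontal. Wherever $\rho$ has a strict local extremum at an interior vertex, blunt that vertex by a short vertical side. This can be done so that the generated solid is $\delta$-close to $K$.

Let $\rho_0=\eta^2/2$ be small and rational. Denote by $\gamma$ and $k$ the parts of the polygonal line and of the enclosed polygon that lie in $\{\rho\ge\rho_0\}$. Vertical lines through the vertices cut $k$ into trapezoids
\[
 k_i=\{\rho\in I_i,\ Z_i^-(\rho)\le z\le Z_i^+(\rho)\},
\]
where the graphs of the affine functions $Z_i^\pm$ lie on $\gamma$. Owing to the blunting, distinct graphs above the same interval are at a positive distance from each other.

The \emph{pin} is the cylinder $r\le\eta$, extended by a length $\eta$ beyond each pole and closed by smooth convex caps of fixed shape and size $\eta$. Let $K_1$ be the union of the pin and the ring generated by $k$. For small $\eta$ it is $2\delta$-close to $K$.

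The caps displace a little fluid, which we lead around the outside. Let $\chi$ be a smooth axisymmetric function of bounded support on the exterior of the pin, equal to $\rho/\rho_0$ on the pin, to $0$ on the axis, and to $1$ near the ring. The profile is flat at the poles. So $\chi$ can be taken to be a fixed function of $(\bx-\text{pole})/\eta$ near each pole, homogeneous of degree zero for large values of its argument, and independent of $\eta$ elsewhere. Put $\bb=\rho_0\nabla\chi\times\nabla\phi$. This field is smooth and divergence-free, and it vanishes near the ring. The field $\be_z-\bb=\nabla(\rho-\rho_0\chi)\times\nabla\phi$ is tangent to the pin. By scaling,
\[
 |\nabla\bb|\le C\eta^2\big(\eta+\operatorname{dist}(\bx,\text{poles})\big)^{-3},
\]
with $C$ independent of $\eta$. Hence $a(\bb,\bb)\le C\eta$, and we fix $\eta$ so small that $a(\bb,\bb)\le\delta$ and the exposed area of the pin is less than $\delta/2$.

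\proofstep{2. Core}
Round off the edges of $K_1$ from the inside, remove the protruding ends of the pin, and press a narrow groove along the copy of $\gamma$ in the half-plane $\phi=0$. This gives a body $L\subset K_1$ of spherical topology that is $\delta$-close to $K_1$. We arrange that $L\cap\partial K_1$ is a smooth compact surface with boundary, which avoids the edges, the pin and the half-plane $\phi=0$, and which covers $\partial K_1$ up to an area $\delta$. For small $\ell$, the open set
\[
 G=\{|\phi|<3\ell,\ (\rho,z)\in\operatorname{int}k,\ \operatorname{dist}((\rho,z),\gamma)<3\ell\}
\]
is connected and at a positive distance from $L$. All ducts will lie within $O(h)$ of $G$.

\proofstep{3. Helicoidal surface}
Let $\eps=h/2\pi$ and $\bxi=\be_z\times\bx+\eps\be_z=\eps\bxi_{1/\eps}$. Let $K_h$ be the union of the pin and the sheared ring
\[
 \{0\le\phi\le2\pi,\ (\rho,z-\eps\phi)\in k\}.
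\]
Outside $K_h$ we set $\bw=\bxi-\eps\bb$. For small $h$, this field is tangent to $\partial K_h$ except on the slots
\[
 S_i^\pm=\{\phi=0,\ \rho\in I_i,\ Z_i^\pm(\rho)<z<Z_i^\pm(\rho)+h\},
\]
where it equals $\bxi$. It enters $K_h$ through $S_i^-$ and leaves through $S_i^+$.

Near $\phi=0$ we use the coordinates $(\rho,\phi,\zeta)$, with $\zeta=z-\eps\phi$ and $\phi$ of either sign. Their Jacobian is $1$, and $\bxi=\partial_\phi$. The section of the sheared ring is $k$ for $\phi>0$ and $k+(0,h)$ for $\phi<0$.

Fix $\vartheta\in C_c^\infty(\R^3)$ that equals $\phi\in(0,2\pi)$ near $L\cap\partial K_1$, and let $L_h$ be the image of $L$ under $\bx\mapsto\bx+\eps\vartheta(\bx)\be_z$. Near $L\cap\partial K_1$ this map is the shear above, and the rest of $L$ is interior to $K_1$. So for small $h$, $L_h$ is a body of spherical topology contained in $K_h$, and it covers $\partial K_h$ up to an area $2\delta$.

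\proofstep{4. Collectors}
We rearrange the flat slots into squares by translations, so as not to strain the fluid. The end points of the $I_i$ are rational, so we can let $h\to0$ through values for which every $I_i$ splits into intervals $J$ of length $M^2h$. Let $\rho_J$ be the midpoint of $J$. After a translation and a scaling by $1/h$ in the $(\rho,\zeta)$-plane, the part of $S_i^-$ above $J$ is the parallelogram
\[
 \Pi=\{0<y_1<M^2,\ \kappa y_1<y_2<\kappa y_1+1\},\qquad\kappa=(Z_i^-)' .
\]
Cut it into the nonempty convex pieces
\[
 \Pi_{\alpha\beta}=\Pi\cap\big((\alpha M,(\alpha+1)M)\times(\beta,\beta+1)\big),\qquad0\le\alpha<M,\quad\alpha,\beta\in\mathbb Z .
\]
Their total perimeter is at most $C(\kappa)M^2$. The vertical chords of $\Pi$ have length $1$, so the translates $\Pi_{\alpha\beta}+(-\alpha M,\alpha-\beta)$ tile a square of side $M$. Let $Q$ be this tiled square, moved so that its center is $(M^2/2,\ \kappa M^2/2+M^2)$. For large $M$ it lies in the half-strip $\{0<y_1<M^2,\ y_2>\kappa y_1\}$.

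The pieces can be moved from $\Pi$ to $Q$ by continuous translations inside this half-strip, without overlapping. Indeed, starting from $\Pi$, they can be lifted vertically one at a time, in order of decreasing $\beta$, to large and widely separated heights. The same is possible from $Q$, in order of decreasing $\alpha$ and, for each $\alpha$, increasing $\beta$. Any two such lifted arrangements can be joined, because each piece is at most half as wide as the strip and the pieces can therefore pass each other.

Parametrize this motion smoothly by $\phi\in[0,\ell]$, at rest near both ends. Back in the coordinates $p=(\rho,\zeta)$, give each piece the duct \eqref{eq:nozzle}, with $t=\phi$, with $m(\phi)$ its moving centroid, and with
\[
 \lambda(\phi)=1-h\,\phi^2(\ell-\phi)^2 .
\]
The pieces are convex and $\lambda<1$ for $0<\phi<\ell$. For these $\phi$ and small $h$, the closed sections are thus disjoint and interior to $k_i\cap\{\rho\in J\}$. At both ends $\bw=\bxi$, and \eqref{eq:nozzleest} gives $|\bD[\bw]|\le C(\ell,M)h$.

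These ducts form a \emph{collector}. It leads from the part of $S_i^-$ above $J$ to a square $Q_J^-$ of side $Mh$ in the half-plane $\phi=\ell$. The half-turn $(\phi,\zeta)\mapsto(-\phi,h-\zeta)$, with the flow reversed, gives in the same way a collector leading to $S_i^+$ from a square $Q_J^+$ in $\phi=-\ell$. In the coordinates $(\rho,\zeta)$, the two squares have centers
\begin{equation}\label{eq:centers}
 \big(\rho_J,\ Z_i^-(\rho_J)+M^2h\big)\qquad\text{and}\qquad\big(\rho_J,\ Z_i^+(\rho_J)+(1-M^2)h\big).
\end{equation}
There are $O(1/(M^2h))$ intervals $J$. For small $h$, the walls of all collectors therefore have total area at most $C_1\ell$, where $C_1$ depends only on $k$. We may assume that $\ell$ was chosen with $C_1\ell\le\delta$.

\proofstep{5. Trunks}
It remains to join $Q_J^-$ to $Q_J^+$. Take a smooth function $f$ that vanishes on $[0,\ell/2]$ and satisfies $0<f\le\ell$ on $(\ell/2,\ell]$. Let $\rho^s$ be the image of $\rho\in I_i$ under the contraction of ratio $1-f(s)$ about the midpoint of $I_i$. For $0\le s\le\ell$ define, in the coordinates $(\rho,\phi,z)$,
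\[
 R_i(\rho,s)=\big(\rho^s,\ \ell+s,\ Z_i^-(\rho^s)+f(s)\big),\qquad
 R_i(\rho,1-s)=\big(\rho^s,\ -\ell-s,\ Z_i^+(\rho^s)-f(s)\big).
\]
Where $f=0$, these surfaces lie on $\partial K_1$. Where $f>0$, they are disjoint ramps inside $G$. The ramps have free edges and so do not disconnect $G$. Join the two ramps with index $i$ by a band in $G$: narrow both ramps, follow an arc between them, and insert a half twist if this is needed to match the parameter $\rho$. In three dimensions the arcs can be chosen disjoint. We obtain smooth embedded ribbons $R_i:I_i\times[0,1]\to\overline G$, independent of $M$ and $h$, that meet only along the edges of their parts on $\partial K_1$.

Now read the ribbons in the coordinates $(\rho,\phi,\zeta)$, and set
\[
 \bc_J(s)=R_i(\rho_J,s)+(0,0,h\,\theta(s)),
\]
where $\theta$ is smooth, equal to $M^2$ on $[0,\ell]$ and to $1-M^2$ on $[1-\ell,1]$. This curve joins the centers \eqref{eq:centers}, and near both ends it follows $\bxi$ at $\rho=\rho_J$. Reparametrize it at the constant speed $|\bxi(\bc_J(0))|$ and apply Lemma~\ref{lem:duct} with $B=Q_J^-$. The elements of $\mathcal G$ act as translations in $(\phi,\zeta)$, so the resulting \emph{trunk} ends exactly on $Q_J^+$.

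As $h\to0$, the curves approach, with all derivatives, the compact family $R_i(\rho,\cdot)$. The frames can be chosen with uniform bounds, since the angle to be interpolated is at most $2\pi$. There are thus constants $c_2,C_2>0$, independent of $M$, such that the following hold for $h\le h_0(M)$.
\begin{itemize}
\item Each trunk lies within distance $C_2Mh$ of its curve, and its wall has area at most $C_2Mh$.
\item The curves are at distance at least $c_2M^2h$ from each other and from $\R^3\setminus K_h$.
\end{itemize}
The first statement follows from Lemma~\ref{lem:duct}(i). For the second, curves on one ribbon are separated because their parameters $\rho_J$ differ by at least $M^2h$. The end parts of $\bc_J$ lie in the section $k_i$, or $k_i+(0,h)$, at distance at least $cM^2h$ from its boundary. The middle part is at a fixed distance from $\partial K_h$ and from the other ribbons.

For large $M$ the closed trunks are therefore disjoint and interior to $K_h$. They meet the collectors only in the squares $Q_J^\pm$, because the collectors lie in $|\phi|\le\ell$ and within $O(h)$ of $\partial K_h$. The total area of the trunks is $O(Mh)\cdot O(1/(M^2h))=O(1/M)$, and we fix $M$ so that it is at most $\delta$. By Lemma~\ref{lem:duct}(ii), $|\bD[\bw]|\le CMh$ in the trunks.

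\proofstep{6. End of proof}
Let $K_0$ be $K_h$ with the collectors and trunks removed. We check that its interior is connected. A path in the interior of $K_h$ can be moved off the edges and then diverted along the solid side of the walls of any trunk and its two collectors. This side is connected: each duct is surrounded by solid along its length, the ducts of a collector are disjoint discs in the section $|\phi|=\ell/2$, and solid surrounds the squares $Q_J^\pm$. Hence $(K_0,\bw)$ is a design for $\bxi$.

The ducts have total volume $O(h)$ and strain rate $O(h)$. Thus $a(\bw,\bw)\le\eps^2\delta+C_3h^3$, with $C_3$ independent of $h$. The pair $(K_0,\bw/\eps)$ is a design for $\bxi_{1/\eps}$, and
\begin{equation}\label{eq:final}
 a(\bw/\eps,\bw/\eps)\le\delta+4\pi^2C_3h\le2\delta
\end{equation}
for small $h$. Apply Lemma~\ref{lem:smooth} with the single core $L_h$, for which $A_0\le4\delta$. We obtain a body $K'$ of spherical topology with $L_h\subset K'\subset K_h$ and $A(K')\le A(K)+13\delta$, and a trial flow for $(K',\bxi_{1/\eps})$ with dissipation at most $3\delta$.

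Let $\delta\to0$, with $h\to0$. Then $K'\to K$, and $A(K')\to A(K)$ by lower semicontinuity of the perimeter. Lemma~\ref{lem:trial} gives swimmers with
\[
 \JW\le3\delta,\qquad\bU=\be_z+O(\sqrt\delta),\qquad\bom=\eps^{-1}\be_z+O(\sqrt\delta).
\]
By \eqref{eq:W} their net speed tends to $1$, so $P(K')\to0$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:zero}]
Apply the construction to a round ball of volume $V$. Then $\nu(K')\to1$, so $\nu(K')>\nu_0$ for small $\delta$. The trial flow vanishes on $K_0\setminus K'$. It therefore remains a trial flow, with the same dissipation, when we corrugate a patch of $\partial K'$ that is interior to $K_0$. Corrugations of arbitrarily small amplitude and increasing frequency take the area continuously to infinity, so one of them gives $\nu=\nu_0$. A dilation by a factor tending to $1$ restores the volume $V$, and Lemma~\ref{lem:trial} applies as before. The infimum is not attained because $P>0$ for every body.
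\end{proof}

\section{Results and discussion}\label{sec:disc}

For a spherical hull of radius $a$, speed $U$ and spin rate $\omega$, put $\Lambda=\omega a/U$. Integrating \eqref{eq:Vstar} over horizontal slices gives the largest fraction of the hull that can be carried with vanishing loss:
\[
 \frac{V^*}{|H|}=1-\frac{3}{2\Lambda^3}\Big[(1+\Lambda^2)\arctan\Lambda-\Lambda\Big].
\]
It behaves like $\Lambda^2/5$ for slow spin and like $1-3\pi/(4\Lambda)$ for fast spin. Without rotation it is zero. One turn per diameter traveled, that is $\Lambda=\pi$, already gives about $49\%$.

The efficiency used in \cite{liu} is the power needed to tow the body at the swimming speed, divided by $\JW$. By the estimate in the proof of Lemma~\ref{lem:trial}, the towing power is bounded below along our sequences. The efficiency is therefore unbounded in every neighborhood of the sphere, where its optimal value is $1/2$, although no credit is given for the rotation.

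There is also a consequence for passive particles. The dissipation of a perfect-slip body in rigid motion is at most that of any trial flow \cite{nasouri}. Its axial mobility is the supremum, over rigid motions, of $(\bU\cdot\be_z)^2$ divided by this dissipation. By \eqref{eq:final} and Lemma~\ref{lem:smooth}, the mobility is unbounded among perfect-slip bodies arbitrarily close to a sphere in outline, volume and area.

\section{Conclusions}\label{sec:concl}

For rigid slip-driven swimmers that may rotate, Stokes flow imposes no positive lower bound on the power at given speed, volume and reduced volume $\nu<1$. Among bodies of spherical topology, the limits of swimmers with vanishing loss are exactly the bodies of revolution. At a finite spin rate and with unconstrained area, the volume that can be carried with vanishing loss in a hull of revolution is given by \eqref{eq:Vstar}.

These statements concern the model of \cite{liu,bonnet}, in which only the dissipation in the fluid is counted. Our swimmers have thin ducts, and those of Theorem~\ref{thm:main}(a) have slip speeds far above the swimming speed. A cost for producing the slip, as in \cite{vilfan,daddi}, would penalize both features. Our results do not address the optimum within the axisymmetric class of \cite{liu}, and we have not determined the optimal rate at which the power decays with the spin when the area is bounded.

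\appendix
\section{Auxiliary proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:duct}]
Let $y=(y_1,y_2)$ be Cartesian coordinates centered at $\bc(0)$ in the plane of $B$, and let $j(t,y)$ be the Jacobian of $(t,y)\mapsto g_t(y)$. By \eqref{eq:frame}, $j(t,0)=j(0,0)\ne0$. Near either end we have $g_t\in\mathcal G$, so $\partial_tg_t(y)=\bxi(g_t(y))=(\nabla g_t)\bxi(y)$, and $j(t,y)=j(0,y)$ there.

For small $|y|$, define $Y(t,y)$ implicitly by
\[
 \int_0^{Y(t,y)}j(t,s,y_2)\td s=\int_0^{y_1}j(0,s,y_2)\td s ,
\]
and put $X(t,y)=g_t(Y(t,y),y_2)$. The function $Y$ is smooth, $Y=y_1+O(|y|^2)$, and $Y=y_1$ near both ends. This proves (i). The Jacobian of $X$ is $j(t,Y,y_2)\,\partial_{y_1}Y=j(0,y)$. It does not vanish, and $X(\cdot,0)=\bc$ is injective, so $X$ is an embedding for small $d$. The Jacobian does not depend on $t$, so $\bw$ is divergence-free. By construction $\bw$ is tangent to the wall and equals $\bxi$ near the ends.

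Let $F=\nabla_{t,y}X$. Differentiating $\partial_tX=\bw\circ X$ gives $\partial_tF=(\nabla\bw)F$, and hence
\[
 \partial_t(F^{\mathrm T}F)=2F^{\mathrm T}\bD[\bw]F .
\]
On $y=0$ we have $F(t,0)=(\nabla g_t)F(0,0)$, where $\nabla g_t$ is a rotation. The left-hand side thus vanishes at $y=0$ and is $O(|y|)$. Since $F^{-1}$ is bounded, $|\bD[\bw]|\le Cd$. Only the bounds listed in the lemma have been used.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
We first bring the fluid to rest on the walls near $\Sigma$. Smooth arcs have zero capacity in $\R^3$. There are therefore smooth functions $0\le\chi_j\le1$ that vanish near $\Sigma$, equal $1$ outside shrinking neighborhoods of $\Sigma$, and satisfy $\|\nabla\chi_j\|_{L^2}\to0$. Let $O$ be the intersection of $\Omega_0$ with a large open ball. Since $\bw$ is bounded on $O$, $\chi_j\bw\to\bw$ in $H^1(O)$. The function $f_j=\nabla\cdot(\chi_j\bw)$ tends to zero in $L^2(O)$. Its integral is zero, because $\chi_j\bw$ is tangent to the faces and $\bxi$ has no net flux through a sphere.

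On a bounded connected open set satisfying the cone condition, every $f\in L^2$ of zero mean is the divergence of a field $\bb\in H^1_0$ with $\|\bb\|_{H^1}\le C\|f\|_{L^2}$. This is Bogovskii's theorem \cite[Section III.3]{galdi}. Let $\bb_j\in H_0^1(O)$ correspond to $f_j$, extended by zero, and put
\[
 \bw'=\chi_j\bw-\bb_j\quad\text{in }\Omega_0,\qquad\bw'=0\quad\text{in }K_0 .
\]
Fix $j$ so that the dissipation of $\bw'$ in $\Omega_0$ is at most $a(\bw,\bw)+\delta$. The field $\bw'$ is divergence-free in $\R^3$ in the sense of distributions. It is of class $H^1$ except for a tangential jump on the compact set $S=\partial\Omega_0\cap\operatorname{supp}\chi_j$, which avoids $\Sigma$. Consequently $\bw'$ is a trial flow for every body $K'\subset K_0$ that coincides with $K_0$ near $S$.

We now build such a body. The cores already coincide with $K_0$ near the faces of the first type. In each face $E$ of the second type, choose a smooth closed disc whose interior contains $S\cap E$. Thicken it into $K_0$ and round its rim. This gives a thin plate of spherical topology, with arbitrarily small volume and with area arbitrarily close to twice that of the disc. If the plates are thin enough, they are disjoint from each other and from the cores.

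It remains to connect these finitely many bodies. The interior of $K_0$ is connected, so as long as there are at least two of them, it contains a smooth arc that joins two of them transversally and otherwise avoids them all. Add a thin tube along this arc, with rounded junctions. The two bodies are replaced by their boundary connected sum, which is again diffeomorphic to a ball, and the changes in volume and area are arbitrarily small. After finitely many steps a single body $K'$ remains, and it has the stated properties.
\end{proof}

\end{document}
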